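# A short soundness proof for time-series causal discovery with endogenous contexts

Claude

*Autonomous unpublished manuscript*

## Abstract

The algorithms PAC-PCMCI⁺ and SAC-PCMCI⁺ of Popescu, Günther, Rabel and Runge (2026) learn the causal graph of a time series within one context, even when the system drives that context. We give a single elementary proof of soundness for both. It rests on two short lemmas: one redraws a noise variable, and the other excludes a cycle of length two. No separation criterion, counterfactual graph or imported Markov property is used. For one context series, the proof also shows that the sparsity assumption is unnecessary. Finally, we make precise the faithfulness needed for edges at the context variable, and show by example that the condition recorded in the original paper is not enough for these edges.

---

A reservoir gate determines whether rainfall reaches the river below, and rainfall in turn determines when the gate is opened. The state of the gate is an *endogenous context*. Learning the causal graph in one such context involves a dilemma. Pooled data show links that the context has switched off, while data selected by context can show links created by the selection.

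Popescu et al. (2026), henceforth PGRR, address this by deciding test by test which data to use. Their main result, Theorem 6.1, says that with an independence oracle both of their algorithms return the skeleton of the context-specific graph. Its proof takes seven lemmas and a separate case analysis for each algorithm.

Our proof follows one observation. Suppose that redrawing the noise of a variable $Y$ changes neither the selection event, nor the conditioning set, nor the other tested variable. If the conditioning set contains the active parents of $Y$, the test must then report independence. It remains to choose which endpoint of a false edge plays the role of $Y$.

We contribute (1) a self-contained proof that covers both algorithms and all pairs of variables at once (App. B.1–B.2), (2) the removal of sparsity for a single context series, and (3) a correction concerning faithfulness for edges at the context variable.

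## 1. Related Work

**Soundness with endogenous contexts** PGRR adapt the i.i.d. argument of Günther et al. (2024). Pooled tests are justified by path blocking in a possibly cyclic union graph, using the σ-separation Markov property (Bongers et al., 2021). Context-specific tests are justified by d-separation in a counterfactual graph, and consistency then transfers the result to observed data. Rabel et al. (2024) prove a Markov property for i.i.d. data and one context indicator under weaker support conditions. They factorize the noise distribution using solution functions. Theirs is the closest technique to ours, and arguing directly with the noises in this setting is their idea.

**Context-specific independence** Deleting the arrows that a partial context makes inactive goes back to Boutilier et al. (1996). Milch et al. (2005) study networks whose cycles disappear once enough values are known. Stoltenberg et al. (2026) give context-specific Markov properties for single-world intervention graphs.

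**Positioning this work** The outer argument is the usual one for PC and PCMCI⁺: true parents are never discarded, so they are eventually tried as a conditioning set (Spirtes et al., 2000; Runge, 2020). Lemma B.1 is a version of the local Markov property of structural models (Pearl, 2009), and redrawing one independent input is a standard coupling device. The simplification comes from following this coupling along the graph of the realized context, and from the rule for choosing the endpoint.

## 2. Preliminaries

We use the setting of PGRR. Finitely many system series and a finite-valued context series $C$ follow a stationary structural causal model with lags at most $\tau_{\max}$. Fix a time $t$. Each variable $V$ at time $t$ is a function $f_V$ of its parents and its own noise $\eta_V$. The resulting causal graph is the **union graph**. It may have contemporaneous cycles.

The model is causally sufficient and uniquely solvable, in the following sense:

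- The noises at time $t$ and the past are mutually independent.
- Each variable at time $t$ is a measurable function of the past and of the noises of its union ancestors at time $t$.

The second property results from solving the strongly connected components in order. Their unique solvability is also required by the σ-separation Markov property that PGRR use. Throughout, a variable counts as its own ancestor and descendant.

Write $C^{\le}=\{C_{t-\tau_{\max}},\dots,C_t\}$. A **context** is a value $w$ of $C^{\le}$ with positive probability, and $w_K$ is its restriction to $K\subseteq C^{\le}$. We fix the context $c$ whose graph is to be learned. For PAC-PCMCI⁺, $c$ is constant over the window. The persistence property of PGRR says that this value has positive probability, and we need it for nothing else.

## 3. Challenges

Selecting data by context can bias a test, and a parent on a union cycle is also a descendant. A third difficulty is that the two endpoints of a false edge are not interchangeable.

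*Example 3.1.* Let the $C_t$ be fair coin flips, $U_t=\eta^U_t$ and $V_t=C_t(1+U_t)+\eta^V_t$, with standard normal noises. In context $0$, neither of $U_t,V_t$ is an ancestor of the other. Conditioning on the parents of $U_t$ gives the unconditional pooled test, which reports dependence. Conditioning on the parent of $V_t$ selects $C_t=0$ and gives independence.

Thus the graph of context $c$ alone cannot select the endpoint by ancestry. (Lemma H.2(a) of PGRR would allow $U_t$ here.) We use a graph that depends on the data selected for the test.

## 4. Graphical objects

All graphs contain only arrows pointing into time $t$, since these are the edges to be recovered. A lagged variable is therefore never a descendant of a variable at time $t$.

**Definition 4.1** (Context graph; PGRR, Defs. 4.1 and F.2). The graph $G_w$ arises from the union graph by deleting an arrow $W\to V$ between system variables when $f_V$, with its context arguments set to $w$, does not depend on $W$ on the support of $P(\,\cdot\mid C^{\le}=w)$. Arrows at context variables are kept. We write $\mathrm{Pa}_w(V)$ for the parents in $G_w$.

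This is the graph $G^{\mathrm{descr}}_{C^{\le}=w}$ of PGRR. As in their Sec. 4, the union graph is the union of the $G_w$.

The **switches** $\kappa(V)$ of a system variable are its parents in $C^{\le}$. We put $\kappa(C_t)=\emptyset$, because the arrows into $C_t$ are the same in every $G_w$. Note that $\kappa(V)\subseteq \mathrm{Pa}_w(V)$ for all $w$.

**Definition 4.2** (Mask graph). A **mask** is a set $K\subseteq C^{\le}$. Its graph is
$$G^K=\bigcup_{w:\;w_K=c_K}G_w .$$

So $G^K$ contains the arrows that can be active on the event $\{K=c_K\}$. It shrinks as $K$ grows, from the union graph at $K=\emptyset$ to $G_c$ at $K=C^{\le}$.

## 5. Causal discovery with adaptive tests

A test of $X$ and $Y$ given $Z$ **with mask** $K$ asks an oracle whether $X\perp\!\!\!\perp Y\mid Z$ under $P(\,\cdot\mid K=c_K)$. It is **pooled** if $K=\emptyset$.

**Lagged phase.** For each $Y$ at time $t$, the algorithms start from all lagged variables in the window. They discard a candidate only when a pooled test separates it from $Y$. The remaining set is $\hat B(Y)$, and the sets for earlier variables are its time shifts. We need no other property of this phase.

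**MCI phase.** The working graph starts with these lagged edges and all contemporaneous edges. For each size $p=0,1,\dots$, the algorithms visit every adjacent ordered pair $(X,Y)$ whose **target** $Y$ is at time $t$. For every set $S$ of $p$ current contemporaneous neighbours of $Y$ other than $X$, they form
$$Z=\bigl(S\cup\hat B(Y)\cup\hat B(X)\bigr)\setminus\{X\}.$$
The edge is deleted if one of the following tests given $Z$ reports independence.

- **PAC-PCMCI⁺** tests with mask $C^{\le}$ if $Z$ meets $C^{\le}$. It runs the pooled test if $C_t\notin S$. If both conditions hold, it runs both tests.
- **SAC-PCMCI⁺** tests with mask $Z\cap C^{\le}$.

We follow the text of PGRR where their pseudocode has slips: line 10 of Alg. 1 has $\in$ for $\notin$, and line 9 of Alg. 2 has $\cup$ for $\cap$. Context variables in $Z$ that precede the window are treated as ordinary conditions. Fixing their values too would preserve every independence we prove.

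## 6. Theoretical results

The first three assumptions are the parts of the hypotheses of PGRR that we use. App. A gives the correspondence.

**Assumption 1** (Context sufficiency). For each $V$ at time $t$ and each context $w$,
$$V=g_{V,w}\bigl(\mathrm{Pa}_w(V),\eta_V\bigr)\quad\text{a.s. on }\{C^{\le}=w\},\tag{1}$$
where the set $\mathrm{Pa}_w(V)$ and the function $g_{V,w}$ depend on $w$ only through $w_{\kappa(V)}$.

**Assumption 2** (Context acyclicity). For PAC-PCMCI⁺, $G_c$ is acyclic and no variable with a switch is a union ancestor of $C_t$. For SAC-PCMCI⁺, every $G_w$ is acyclic.

**Assumption 3** (Minimal edge flips). Every directed cycle of the union graph is a flip: it has length two, and neither of its arrows is present in all contexts.

**Assumption 4** (Faithfulness). No test that the algorithm runs on a pair adjacent in $G_c$ reports independence.

Assumption 4 is adjacency faithfulness (Ramsey et al., 2006), restricted to the tests performed. It is the property that PGRR invoke for claim (1) of their proof. No weaker condition can work, since a deleted edge never returns.

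**Theorem 6.1** (Soundness). *Under Assumptions 1–4, the oracle versions of PAC-PCMCI⁺ and SAC-PCMCI⁺ return exactly the unoriented edges of $G_c$ with at least one endpoint at time $t$.*

The theorem includes edges at context variables and cyclic union graphs. For SAC-PCMCI⁺ it includes non-constant contexts $c$. It does not assume sparsity, the condition $|\kappa(V)|\le1$. PGRR (App. K.8) conjectured that this condition could be relaxed.

**Edges at context variables.** PGRR obtain faithfulness from the following hypothesis of their Lemmas H.3 and H.7:

> **(F)** The pooled distribution is faithful to $G_c$. Each masked distribution is faithful to $G_c$ with the edges at context variables removed.

Adjacent variables cannot be d-separated. So (F) gives Assumption 4 for all pooled tests and for all tests between system variables. It does not cover a masked test with a context endpoint, and the full mask of PAC-PCMCI⁺ even makes such an endpoint constant.

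One may instead read the algorithms as pooling every test with a context endpoint, as Günther et al. (2024, remark after Lemma 4.1) do. Our proof handles this **pooled variant** as well.

**Corollary 6.2.** *Under Assumptions 1–3 and (F), the pooled variant of either algorithm keeps every edge of $G_c$. Any additional edge joins some $C_{t-\tau}$ to a system variable at time $t$ that is a child of $C$ at another lag. In particular, the skeleton among system variables is exact.*

Neither qualification can be removed. App. C gives a model satisfying (F) and the other hypotheses of PGRR in which PAC-PCMCI⁺ deletes a true context edge and both pooled variants keep a false one.

## 7. Discussion and conclusion

**Summary** Both algorithms are sound for the same reason. For a suitable endpoint of each false edge, they run a test whose mask fixes the mechanism of that endpoint, while nothing else in the test responds to its noise.

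**Strengths** The argument makes no distinction between system and context endpoints. Since Lemma B.1 accepts any extra lagged conditions, the output of the lagged phase needs no separate analysis.

**Limitations** Like the original theorem, ours concerns skeletons and oracle tests. For PAC-PCMCI⁺ as printed, Assumption 4 is restrictive at context edges. Corollary 6.2 and Remark B.3 give two ways around this.

## References

Bongers, S., Forré, P., Peters, J., and Mooij, J. M. Foundations of structural causal models with cycles and latent variables. *Annals of Statistics*, 49(5), 2021.

Boutilier, C., Friedman, N., Goldszmidt, M., and Koller, D. Context-specific independence in Bayesian networks. *UAI*, 1996.

Günther, W., Popescu, O.-I., Rabel, M., Ninad, U., Gerhardus, A., and Runge, J. Causal discovery with endogenous context variables. *NeurIPS*, 2024. arXiv:2412.04981.

Milch, B., Marthi, B., Sontag, D., Russell, S., Ong, D. L., and Kolobov, A. Approximate inference for infinite contingent Bayesian networks. *AISTATS*, 2005.

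Pearl, J. *Causality*. Cambridge University Press, 2nd edition, 2009.

Popescu, O.-I., Günther, W., Rabel, M., and Runge, J. Causal discovery for time series with endogenous context variables. *ICML*, PMLR 306, 2026.

Rabel, M., Günther, W., Runge, J., and Gerhardus, A. Causal modeling in multi-context systems: Distinguishing multiple context-specific causal graphs which account for observational support. arXiv:2410.20405, 2024.

Ramsey, J., Spirtes, P., and Zhang, J. Adjacency-faithfulness and conservative causal inference. *UAI*, 2006.

Runge, J. Discovering contemporaneous and lagged causal relations in autocorrelated nonlinear time series datasets. *UAI*, 2020. arXiv:2003.03685.

Spirtes, P., Glymour, C., and Scheines, R. *Causation, Prediction, and Search*. MIT Press, 2nd edition, 2000.

Stoltenberg, C., Richardson, T. S., Robins, J. M., and Stensrud, M. J. Causal identification that leverages context. arXiv:2612.44901, 2026.

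## A. Assumptions

**Sufficiency.** For $V=C_t$, equation (1) holds with $g_{V,w}=f_V$. For a system variable, let $g_{V,w}$ be $f_V$ with its context arguments set to $w$. This depends only on $w_{\kappa(V)}$.

The theorem of PGRR assumes their Def. G.2. There, $g_{V,w}$ is injective in each system argument that it involves, and the system variables have a continuous density given $w$. The support then contains an open set, so these arguments are exactly the system members of $\mathrm{Pa}_w(V)$. This gives Assumption 1.

Their lemmas assume Def. G.3 instead. It says that the parents in (1) can equally be read off $g_{V,w}$ on the pooled support. That support does not depend on $w$, so Assumption 1 holds again.

**Acyclicity.** For SAC-PCMCI⁺, Assumption 2 is the first clause of their Def. G.7. For PAC-PCMCI⁺ it follows from their Def. G.6: a system variable that has a context parent and is an ancestor of $C_t$ would close a summary-graph cycle through $C$.

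**Flips.** PGRR use the term "minimal edge flips" without a formal definition. The bound on cycle length is that of Günther et al. (2024, Sec. 3.3), whose assumptions they adopt. The second clause of Assumption 3 is automatic when all $G_w$ are acyclic. We use it only to see that both ends of a flip have a context parent, as PGRR do in Case 3 of their proofs.

## B. Proofs

Call a mask $K$ **admissible** if $K=\emptyset$, or if $G_w$ is acyclic for every context $w$ with $w_K=c_K$. By Assumption 2, each algorithm uses only admissible masks.

### B.1. Two lemmas

In both lemmas, $Y$ is a variable at time $t$ and $K$ is an admissible mask containing $\kappa(Y)$.

**Lemma B.1** (Markov property). *Let $Z\supseteq\mathrm{Pa}_c(Y)$ and $X$ consist of variables at times up to $t$. If no member of $\{X\}\cup Z\cup K$ is a descendant of $Y$ in $G^K$, then $X\perp\!\!\!\perp Y\mid Z$ under $P(\,\cdot\mid K=c_K)$.*

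*Proof.* Put $E=\{K=c_K\}$. Replace $\eta_Y$ by a copy $\eta_Y'$ that is independent of everything else. Keep the past and the other noises, and solve the equations at time $t$ again. Primes denote the new values. The two systems, noises included, have the same law, so both satisfy (1). We ignore null sets.

We claim that on $E$, every non-descendant $V$ of $Y$ in $G^K$ satisfies $V'=V$. If $K=\emptyset$, then $G^K$ is the union graph, and the solution for $V$ does not involve $\eta_Y$. Otherwise, fix an outcome in $E$ and let $w$ be its unprimed context. Then $G_w$ is an acyclic subgraph of $G^K$, and we induct along a topological order of $G_w$. Lagged variables are unchanged. If $V$ is a non-descendant at time $t$, its parents in $G_w$ are earlier non-descendants, hence unchanged. They include $\kappa(V)$, so (1) computes $V$ and $V'$ by the same function from the same arguments. This proves the claim.

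Applied to $K$, the claim gives $E\subseteq E'$. The two events have equal probability, so $E=E'$. Since $\kappa(Y)\subseteq K$ and $\mathrm{Pa}_c(Y)\subseteq Z$, on this event
$$X'=X,\qquad Z'=Z,\qquad Y'=g_{Y,c}\bigl(\mathrm{Pa}_c(Y),\eta_Y'\bigr).$$
Given $E$, the variable $Y'$ is thus a function of $Z$ and of a noise independent of $(X,Z)$. Hence $X'\perp\!\!\!\perp Y'\mid Z'$ given $E'$. By equality of laws, we may drop the primes. ∎

**Lemma B.2** (No cycle at the target). *$Y$ lies on no directed cycle of $G^K$.*

*Proof.* By Assumption 3, such a cycle is a flip $Y\rightleftarrows W$. The parents of $Y$ then vary with the context, so $\emptyset\ne\kappa(Y)\subseteq K$. Choose $w$ with $w_K=c_K$ such that $G_w$ contains $Y\to W$. All contexts that agree with $c$ on $K$ give $Y$ the same parents, so $G_w$ also contains $W\to Y$. This contradicts admissibility. ∎

### B.2. Soundness of both algorithms

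*Proof of Theorem 6.1.* By Assumption 4, no edge of $G_c$ is ever deleted. So for each $Y$ at time $t$, its lagged parents in $G_c$ lie in $\hat B(Y)$, and the set $S_Y$ of its contemporaneous parents in $G_c$ stays among its neighbours.

Suppose that an edge absent from the skeleton of $G_c$ survives. Each of its endpoints $Y$ at time $t$ is then visited as a target with $S=S_Y$, which gives a conditioning set $Z_Y\supseteq\mathrm{Pa}_c(Y)$. One test run at this visit has the mask
$$
K_Y=\begin{cases}
Z_Y\cap C^{\le}&\text{for SAC},\\
C^{\le}&\text{for PAC, if }\kappa(Y)\ne\emptyset\ \ (\text{then } Z_Y \text{ meets } C^{\le}),\\
\emptyset&\text{for PAC, if }\kappa(Y)=\emptyset\ \ (\text{then } C_t\notin S_Y).
\end{cases}
$$
In each case $\kappa(Y)\subseteq K_Y$.

*Choice of target.* We name the endpoints $X$ and $Y$ so that $Y$ is at time $t$ and $X$ is not a descendant of $Y$ in $G^{K_Y}$. For a lagged edge, let $X$ be the lagged endpoint.

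For a contemporaneous edge $\{U,V\}$, the masks $K_U$ and $K_V$ are nested. For PAC this is clear. For SAC, the sets $Z_U$ and $Z_V$ have the same lagged part, so the masks differ at most in $C_t$. Say $K_U\subseteq K_V$. If $V$ is not a descendant of $U$ in $G^{K_U}$, take $Y=U$. Otherwise, by Lemma B.2, $U$ is not a descendant of $V$ in $G^{K_U}$, nor therefore in its subgraph $G^{K_V}$. Then take $Y=V$.

*The test deletes the edge.* Each member of $Z_Y$ is lagged or is a parent of $Y$ in $G_c\subseteq G^{K_Y}$. By Lemma B.2, none is a descendant of $Y$ in $G^{K_Y}$. A member of $K_Y$ that is neither lagged nor in $Z_Y$ can only be $C_t$, for PAC with $\kappa(Y)\neq\emptyset$. It is then a non-descendant by Assumption 2. So Lemma B.1 applies, the test reports independence, and the edge is deleted. This is a contradiction. ∎

### B.3. Variants

*Proof of Corollary 6.2.* The pooled variant runs no masked test with a context endpoint, so (F) gives Assumption 4. For two system variables, the proof above is unchanged. For a pair with a context endpoint, it works with $K_Y=\emptyset$ provided no endpoint at time $t$ has a switch. The remaining non-adjacent pairs are those listed in the corollary. ∎

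*Remark B.3* (Not masking the tested variables). Suppose PAC-PCMCI⁺ uses $C^{\le}\setminus\{X,Y\}$ in place of the full mask. For a non-adjacent pair, this set still contains $\kappa(Y)$. It is admissible if all $G_w$ are acyclic, and Theorem 6.1 then holds with the same proof.

*Remark B.4* (Several context series). Let $C^{\le}$ collect the windows of several series, and give context variables no switches. In the PAC rule and in Assumption 2, read $C_t$ as any context variable at time $t$. Both lemmas are unchanged.

For PAC there is one new case, an endpoint that is a context variable with a contemporaneous context parent. The full mask makes that endpoint constant, so the false edge is deleted.

For SAC the two masks need not be nested, and sparsity takes over. Assume $|\kappa(V)|\le1$ for all $V$, and that every value of $C^{\le}$ is a context (Def. G.7 of PGRR conditions on each value). The ends of a flip then share their switch, since otherwise some context would activate both arrows. If $U$ and $V$ are union descendants of each other, a chain of flips joins them, and we put $L=\kappa(U)=\kappa(V)$. Otherwise put $L=\emptyset$. In both cases one endpoint is a non-descendant of the other in $G^L$, by Lemma B.2 in the first case. Since $G^L$ contains $G^{K_U}$ and $G^{K_V}$, this endpoint can serve as $X$.

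## C. Condition (F) is not enough for context edges

Let $\tau_{\max}=2$, let the $C_t$ be independent fair coin flips, and let
$$W_t=C_{t-2}+\eta^W_t,\qquad Y_t=C_{t-1}(1+W_t)+\eta^Y_t,$$
with independent standard normal noises. Take $c=(0,0,0)$, which has probability $1/8$. The model is sparse, its summary graph is acyclic, and its system mechanisms have the form in Def. G.2 of PGRR. The edges of $G_c$ are $C_{t-2}\to W_t$ and $C_{t-1}\to Y_t$.

**(F) holds.** There are no edges between system variables, so only the pooled distribution needs checking. Even if $G_c$ is repeated over time, its components are $Y_{s+1}\leftarrow C_s\to W_{s+2}$. Given any finite set of other variables, both values of $C_s$ keep positive probability, and changing $C_s$ from $0$ to $1$ changes the law of each unconditioned child:

- The density of $W_{s+2}$ at $x$ is multiplied by a factor proportional to $e^x$.
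- The variable $Y_{s+1}$ acquires the summand $1+W_{s+1}$, which is a.s. nonzero and independent of its noise.

So each child is dependent on $C_s$. The children are independent once the binary variable $C_s$ is added to the conditions, and both depend on it. Hence they are dependent without it. These are all the d-connections.

**The lagged phase keeps both context lags.** Let $Z$ consist of lagged variables other than $C_{t-2}$, and possibly $C_t$. Then
$$\mathbb E[Y_t\mid Z,C_{t-2}]=\pi\,(1+C_{t-2}),$$
where $\pi=C_{t-1}$ if $C_{t-1}\in Z$ and $\pi=1/2$ otherwise. No pooled test given such a $Z$ separates $C_{t-2}$ from $Y_t$. Together with (F), this shows that $\hat B(Y_t)$ contains both $C_{t-2}$ and $C_{t-1}$.

**PAC-PCMCI⁺ deletes a true edge.** It tests $C_{t-1}\to Y_t$ with $C_{t-2}\in Z$, and therefore with the full mask. There $C_{t-1}$ is constant, so the oracle reports independence.

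**Both pooled variants keep a false edge.** At $p=0$ they test $W_t$ and $Y_t$ with a mask that fixes $C_{t-1}=0$. There $Y_t=\eta^Y_t$, and the edge is correctly deleted. Consequently $W_t$ never enters a conditioning set for the target $Y_t$. Every test of $C_{t-2}$ and $Y_t$ is then of the pooled kind considered above, and the false edge $C_{t-2}\to Y_t$ survives.
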